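# The Computational Cost of Agreement among Many Views

Claude

*Autonomous unpublished manuscript*

## Conditional Lower Bounds for Selecting Co-regularization Parameters

**Abstract.** Co-regularization with $V$ views has $O(V^2)$ parameters. We study the worst-case computational cost of choosing them, without assuming that the views are conditionally independent. We first show that agreement weights can store the input of an arbitrary branching program, so that with the right weights a single label suffices. Second, among parameters that fit a given labeling of $d$ points, the least Rademacher complexity is NP-hard to approximate within $d^{1/2-\epsilon}$. Under the Exponential Time Hypothesis, the exponent of the running time cannot be $o(V)$, while $O(V)$ is attained for weights of polynomial bit length. Third, any polynomial-time learner, proper or not, that reaches error $0.49$ on the programmed instances from $\mathrm{poly}(V)\,d^{1-\epsilon}$ labels would learn Boolean formulas and break RSA. Finally, we give a random example with one-dimensional views and noisy labels. There, $O(V)$ labels suffice statistically, but if learning parity with noise is hard, efficient learners need $\sqrt d$ labels up to factors polynomial in $V$.

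## 1 Introduction

A patient may be described by scans, blood tests and clinical notes, and a web page by its text and its incoming links. Multi-view methods train one predictor on each description and use unlabeled data to make the predictors agree. The idea goes back to (Blum & Mitchell, 1998). Its kernel form, co-regularization, was introduced in (Sindhwani et al., 2005). For two views, (Rosenberg & Bartlett, 2007) computed how much agreement reduces the Rademacher complexity.

Maillard and Vayatis (2009) extended this computation to $V$ views and added a smoothness penalty built on an average of graph Laplacians. They asked how complexity depends on $V$, and how the $O(V^2)$ parameters should be chosen. They proposed minimizing a stability criterion, without analyzing the cost of doing so. For fixed parameters, training only requires solving a linear system. One may therefore hope that the gain from agreement is also accessible when the right parameters are unknown.

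We show that in general it is not, under standard complexity assumptions. The reason is that agreement weights can be *programmed*: fixed views can encode branching programs whose common input is the list of weights (Theorem 1). We then prove three results.

- Minimizing the complexity bound is NP-hard, even within a factor $d^{1/2-\epsilon}$ and even when all labels are known. Under the Exponential Time Hypothesis (ETH), a sparse grid search has the best possible exponent up to a constant, for weights of polynomial bit length (Theorem 2 and Proposition 2).
- Changing the criterion or the form of the predictor does not help. An efficient learner that saves a power of $d$ over memorization would break RSA. One whose exponent does not depend on $V$ would learn juntas in fixed-parameter time (Theorem 3).
- Assuming that learning parity with noise is hard, a gap remains on a random example with one-dimensional views and noisy labels. It applies to agreement weights and to Laplacian weights separately. On this example, every rule that ignores the labels fails unconditionally (Theorem 4).

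The views in our examples are strongly dependent. We make no claim about conditionally independent views.

Most theory on tuning quadratic penalties is statistical, see (Bellec & Yang, 2019), (Feng & Simon, 2019) and (Nguyen & Nguyen, 2026). Learning a sum of *kernels* is a convex problem (Lanckriet et al., 2004), (Argyriou et al., 2005), whereas co-regularization involves a sum of *penalties*. The closest computational work we know is (Sharma, 2026), which proves hardness of empirical configuration problems such as Lasso validation. Computational gaps in sample size were found for other classes in (Decatur et al., 1999) and (Daniely et al., 2013).

Two of our tools are classical. Expressing connectivity by linear constraints comes from span programs (Karchmer & Wigderson, 1993), (Belovs & Reichardt, 2012). Treating an example as a program that reads the concept comes from (Pitt & Warmuth, 1990). To our knowledge, realizing such programs with agreement weights is new, and so is the argument that rules out all other parameter values.

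Section 2 fixes the notation. Section 3 describes the construction, and Section 4 applies it to parameter selection. Section 5 treats the one-dimensional example. Proofs are in the Appendix.

## 2 Setup for Multi-view Parameter Selection

**Instances.** An *instance* is a set $\mathcal X$ of $d$ points with the uniform distribution. It comes with $V$ kernels $k_v$ and $V$ similarity functions, given as tables of rational numbers. We write $S$ for its bit length. A *target* is a map $y:\mathcal X\to\{-1,1\}$. Memorization learns any target to constant accuracy from $O(d)$ labels, so the purpose of unlabeled data is to do much better than this.

A sample has $l$ labeled and $u$ unlabeled points. It is *balanced* if each point of $\mathcal X$ makes up at least a fraction $1/(2d)$ of the unlabeled part. By the Chernoff bound, an i.i.d. sample is balanced with probability at least $1-\delta$ once $u\ge 8d\ln(d/\delta)$. We only consider balanced samples.

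**The compound penalty.** Let $f=(f_v)_v$, with $f_v$ in the RKHS of $k_v$. Let $\mathbf f_v$ be its vector of sample values, and $L^{(w)}$ the graph Laplacian of the sample in view $w$. The penalty of (Maillard & Vayatis, 2009) is

$$
\begin{aligned}
\pi_\theta(f)={}&\sum_v\lambda_v\|f_v\|_v^2+\sum_v\gamma_v\,\mathbf f_v^T\Big(\sum_w\alpha_wL^{(w)}\Big)\mathbf f_v\\
&+\sum_{v\ne w}\Big[c^L_{vw}\sum_{i\le l}(f_v-f_w)^2(x_i)+c^U_{vw}\sum_{i>l}(f_v-f_w)^2(x_i)\Big].
\end{aligned}
$$

All entries of $\theta=(\lambda,\gamma,\alpha,c^L,c^U)$ are nonnegative. Moreover $\lambda_v>0$, $\sum_w\alpha_w=1$, and $c^L,c^U$ are symmetric. Their diagonals play no role.

The algorithm minimizes $\mathrm{Loss}(f)+\pi_\theta(f)$ and outputs $\phi=\frac1V\sum_vf_v$. The loss is either the empirical square loss of $\phi$ or the average of the empirical square losses of the $f_v$.

**Complexity.** The class $\mathcal J_\theta=\{\frac1V\sum_v f_v:\pi_\theta(f)\le1\}$ is the unit ball of a Hilbert space of functions on $\mathcal X$. Its kernel $K_\theta$ is computable by linear algebra, as in (Sindhwani & Rosenberg, 2008), and satisfies $K_\theta(x,x)=\sup_{\phi\in\mathcal J_\theta}\phi(x)^2$. In this notation, the Rademacher bound of Maillard and Vayatis reads

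$$
R_l(\mathcal J_\theta)\le\frac2l\Big(\sum_{i\le l}K_\theta(x_i,x_i)\Big)^{1/2},\tag{1}
$$

and it is tight up to an absolute constant. We put $\kappa(\theta)^2=\frac1d\sum_xK_\theta(x,x)$.

**Definition 1 (Good parameters).** The parameter $\theta$ *fits* $y$ if some $\phi\in\mathcal J_\theta$ satisfies $y\phi\ge1/2$ on $\mathcal X$. It is *$\Lambda$-good* if, in addition, $K_\theta(x,x)\le\Lambda^2$ for all $x$.

A $\Lambda$-good parameter gives $R_l\le2\Lambda/\sqrt l$. The perceptron with kernel $K_\theta$ then makes at most $4\Lambda^2$ mistakes. Without the two semi-supervised terms, selection is easy.

**Proposition 1.** *Suppose that some $\theta$ with $\gamma=0$ and $c^L=c^U=0$ is $\Lambda$-good, and that no kernel is zero. Replacing each $\lambda_v$ by $\max_xk_v(x,x)/(V\Lambda)^2$ gives a $\sqrt V\Lambda$-good parameter.*

Indeed, here $K_\theta=V^{-2}\sum_vk_v/\lambda_v$. Goodness forces each $\lambda_v$ to be at least the stated value. Lowering it to that value enlarges the class and leaves $K_\theta(x,x)\le V\Lambda^2$.

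## 3 Programming the Agreement Weights

### 3.1 Preliminaries

A *key* is a vector $s\in[M]^k$, where $[M]=\{1,\dots,M\}$ and $M\ge2$.

**Definition 2 (Network).** A *network* is an undirected multigraph with a source and two terminals $t_+,t_-$. Each edge carries a test "$s_i\le\sigma$" or "$s_i\ge\sigma$", with $\sigma\in[M]$. An edge is *open* under $s$ if its test holds. The network *computes* $y\in\{-1,1\}$ under $s$ if open edges join the source to $t_y$ and do not join $t_+$ to $t_-$.

We assume that no vertex other than a terminal is isolated. Networks can be padded with loops to a common number of edges.

A deterministic branching program that reads $s$ yields a network with twice as many edges. Replace each transition "$s_i=\sigma$" by two tests in series. Under any key, each inner node has exactly one fully open outgoing transition, so it is joined to exactly one sink.

### 3.2 Explicit Rademacher Complexity Bound

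Let $G_1,\dots,G_N$ be networks with $m$ edges each. Put

$$d=2mN,\qquad V=2k+1,\qquad \rho=\big\lceil10(m+2)\sqrt{128d}\,\big\rceil .$$

*Points.* Each edge $e$ of $G_j$ gives a *pair* of points $(j,e,+)$ and $(j,e,-)$. The points of $G_j$ form *block* $j$. The *amplitude* of $e$ is $\varepsilon_e=\rho^{\sigma-M-1}$ for a test "$s_i\le\sigma$", and $\varepsilon_e=\rho^{-\sigma}$ for a test "$s_i\ge\sigma$".

*The central view.* A function in view $0$ is given by a number $\tau$ and a potential $p_z$ at each non-terminal vertex $z$ of each network. In every network, $t_\pm$ has potential $\pm\tau$. Orient the edges arbitrarily. Let $r_{j,e}$ be the potential difference along $e$, and $o_j$ the source of $G_j$. Set

$$f_0(j,e,\pm)=p_{o_j}\pm\varepsilon_e\,r_{j,e}.$$

The squared norm of $f_0$ is the least value of $4(N\tau^2+|p|^2)$ over its representations.

*The other views.* For each $i\le k$ there are two views, $(i,\le)$ and $(i,\ge)$. Each *owns* the pairs whose edge carries a test of its type. It maps the two points of an owned pair to one category, and every other point to its own category. Its kernel is the indicator of equal categories.

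All these kernels are linear in explicit features and bounded by $1$. The similarity functions are zero. The instance does not depend on any key, and it is built in time polynomial in $d,k,M$.

**Theorem 1 (Programming).** *Let $s$ be a key under which each $G_j$ computes some $y_j$, and let the target equal $y_j$ on block $j$. For every balanced sample there is a parameter $\theta(s)$ such that:*

1. *$\theta(s)$ is $10$-good, so that $R_l(\mathcal J_{\theta(s)})\le20/\sqrt l$;*
2. *for every $l\ge1$, the algorithm run with $\theta(s)$ classifies all $d$ points correctly.*

*Only the $V-1$ weights $c^U_{0v}$ depend on $s$. Each $u\,c^U_{0v}$ lies between $1$ and $d^{O(M)}$.*

The computation takes place in the low-order digits of the predictions. The agreement penalty sees these digits, while binary labels do not reveal them.

### 3.3 Asymptotics

*Many views.* For $M=2$, all weights are polynomially bounded and two views store one bit of the key.

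*Few views.* For $M=d^{\Omega(1)}$, two views store $\Omega(\log d)$ bits. The weights may then be exponentially large, but their bit length remains polynomial.

## 4 Hardness of Parameter Selection

### 4.1 Selection by Minimizing the Bound

First suppose that the whole target is known. Let every point occur once in the labeled sample and once in the unlabeled sample. Define

$$\kappa^*=\inf\{\kappa(\theta):\theta\text{ fits }y\}.$$

By (1), $\kappa^*/\sqrt d$ is, up to a constant, the least Rademacher complexity of a class that fits the data.

**Theorem 2 (Inapproximability).** *Fix $\epsilon\in(0,1/2)$. Consider the problem of distinguishing $\kappa^*\le10$ from $\kappa^*\ge d^{1/2-\epsilon}$, given an instance and its target.*

1. *The problem is NP-hard, even if in the first case polynomially bounded weights suffice.*
2. *Under ETH, it has no algorithm with running time $F(V)\,S^{o(V)}$ for any computable $F$. This holds even if in the first case weights of polynomial bit length suffice.*

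The infimum ranges over all parameters, including those that encode no key. The main step of the proof is to construct one linear operator that acts on all views at once. Such an operator controls every pairwise agreement term, whatever its weight.

### 4.2 Arbitrary Learning Procedures

Theorem 2 leaves room for a method that predicts well without optimizing the bound. We therefore call a *learner* any randomized algorithm that receives an instance and $l$ i.i.d. labeled points, and outputs a sign for each point. It knows the distribution of unlabeled data exactly, and it need not output any parameter.

**Theorem 3 (Improper learning).** *Fix $\epsilon\in(0,1)$ and computable functions $F,q\ge1$. Suppose that a learner has expected error at most $0.49$ on all instances and targets of Theorem 1. Suppose that it uses at most $F(V)\,d^{1-\epsilon}$ labels and time $F(V)\,S^{q(V)}$.*

1. *If $F$ is a polynomial and $q$ is constant, every concept class that can be evaluated in logarithmic space is PAC learnable in polynomial time. Only instances with $M=2$ are needed.*
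2. *Boolean functions of $k$ among $M$ variables are PAC learnable, to any fixed accuracy and confidence, in time $F'(k)\,M^{O(q(2k+1)/\epsilon)}$ for some function $F'$.*

The classes in the first part include DNF formulas, finite automata, branching programs and Boolean formulas (Lynch, 1977). Learning Boolean formulas in polynomial time would invert RSA and factor Blum integers (Kearns & Valiant, 1994).

The second part concerns juntas. The best known algorithms for them have an exponent linear in $k$, even under the uniform distribution (Valiant, 2015). Any $q(V)=o(V)$ would improve this to $o(k)$.

### 4.3 A Matching Selection Procedure

A full grid has an exponent of order $V^2$. Standard tools reduce it to order $V$.

**Proposition 2 (Sparse grid).** *For $B\ge2$, there is an explicit list of $(VB)^{O(V)}$ parameters with the following property. If the nonzero entries of $\theta$ lie in $[2^{-B},2^B]$, some $\theta'$ in the list satisfies*

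$$\mathcal J_\theta\subset\mathcal J_{\theta'}\subset4\mathcal J_\theta .$$

*Consequently, in time $(VB)^{O(V)}\,\mathrm{poly}(S,u,l)$ one can:*

1. *find a fitting parameter whose $\kappa$ is at most four times that of any fitting $\theta$ in this range;*
2. *reach expected error $O\big((\Lambda^2+V\log(VB))/l\big)$ from $l$ fresh labeled points, if some $\theta$ in this range is $\Lambda$-good.*

Thus, for weights of polynomial bit length and under ETH, the optimal exponent is linear in $V$. Large weights are necessary in Theorem 2(2), since $(VB)^{O(V)}\le F(V)\,S$ for some $F$ when $B=O(\log S)$.

## 5 A Toy Example

The next example uses no small amplitudes. Each view is a single integer feature, and half of the views determine the target.

Let $k\ge2$ and $N\ge k^2$. Consider a path with positions $0,\dots,N-1$, where step $t$ joins $t-1$ to $t$. Let $i(t)\in[k]$ be congruent to $t$ modulo $k$, and draw independent fair bits $\xi_t$. Step $t$ has *color* $i(t)$ if $\xi_t=1$, and color $0$ otherwise. In $\mathbb F_2^k$, with unit vectors $\mathbf e_i$, put $a_0=0$ and $a_t=a_{t-1}+\xi_t\mathbf e_{i(t)}$.

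The $d=2N$ points are the pairs $(t,b)$ with $b\in\mathbb F_2$. There are $V=2k+2$ views $(i,\sigma)$, with $0\le i\le k$ and $\sigma\in\mathbb F_2$.

- For $i\ge1$, view $(i,\sigma)$ identifies $(t-1,b)$ with $(t,b+\sigma)$ at every step of color $i$.
- Both views $(0,\sigma)$ identify $(t-1,b)$ with $(t,b)$ at every step of color $0$.

A view reports the number of the resulting category. Its kernel and its similarity function are both the indicator of equality. We fix $\lambda_v=1/(2Vd_v)$, where $d_v$ is the number of categories.

The target is $y_s(t,b)=(-1)^{b+\langle a_t,s\rangle}$, with $s$ uniform in $\mathbb F_2^k$. Observed labels are flipped independently with a fixed probability $\eta\in(0,1/2)$. Error is measured against $y_s$, and probabilities include the draws of $\xi$ and $s$.

The assumption of *learning parity with noise* (LPN) concerns pairs $(a,\langle a,s\rangle+e)$, with $a$ uniform and $e$ Bernoulli$(\eta)$. It states that no $\mathrm{poly}(k)$-time algorithm distinguishes polynomially many such pairs from uniform ones with non-negligible advantage (Blum et al., 1993).

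**Theorem 4 (One-dimensional views).**

1. *For every $\xi$, every $s$ and every balanced sample, there is a $3$-good parameter in which only $\alpha$ depends on $s$. There is another in which only $c^U$ depends on $s$. All weights are at most $NV$.*
2. *Exhaustive search reaches expected error $0.01$ from $O_\eta(k)$ labels.*
3. *Assume LPN, and let $N$ be polynomial in $k$. Every polynomial-time learner with $l$ labels has expected error at least*
$$\frac12-\frac{k(l+2)^2}{N}-k^{-\omega(1)}.$$
4. *As $k\to\infty$, a polynomial-time learner recovers $s$ with probability $1-o(1)$ from $O_\eta(\sqrt{Nk\log k})$ labels.*
5. *Any rule that chooses $\theta$ without reading labels returns a $\Lambda$-good parameter with probability at most $4\Lambda^2(3/N+2^{-k})$, whatever its running time.*

Since $N$ can be any fixed power of $k$, the gap between parts 2 and 3 can be any polynomial in $V$. Part 5 applies to the stability criterion of (Maillard & Vayatis, 2009), which depends only on the inputs.

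## 6 Discussion and Conclusion

The complexity bound for co-regularization measures what agreement provides once its parameters are known. We have shown that this gain can be as large as possible and still, under standard assumptions, be out of reach of efficient learners. By Proposition 1, the difficulty comes from the semi-supervised terms.

Our examples have finite support and dependent views, and Theorem 4 uses label noise. We leave open whether a similar gap holds for conditionally independent views when unlabeled data are scarce. In any case, an efficient selection procedure with guarantees must assume more than the existence of good parameters.

## Appendix - Proofs

### Proof of Theorem 1

Take $\gamma=0$, $c^L=0$ and $\lambda_v=1/(32Vd)$. For $v\ne0$, take $c^U_{0v}=c^U_{v0}=\mu_v/(2u)$, where

$$\mu_{(i,\le)}=\rho^{2(M+2-s_i)}/64,\qquad \mu_{(i,\ge)}=\rho^{2s_i+2}/64 .$$

The other agreement weights are zero. The agreement term is then $\sum_{v\ne0}\mu_v\hat{\mathbb E}(f_0-f_v)^2$, where $\hat{\mathbb E}$ averages over the unlabeled sample. If view $v$ owns the pair of an edge $e$, substitution gives

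$$\mu_v\varepsilon_e^2\ge\rho^2/64\ \text{ if $e$ is open},\qquad \mu_v\varepsilon_e^2\le1/64\ \text{ otherwise}.\tag{2}$$

Also $\mu_v\ge\rho^2/64$ and $\varepsilon_e\le1/\rho$.

*A tuple with small objective.* Let $\tau=1$. Give potential $\pm1$ to the open component of $t_\pm$ in each network, and potential $0$ to all other vertices. Then $p_{o_j}=y_j$ and $|r_{j,e}|\le2$, with $r_{j,e}=0$ on open edges. For $v\ne0$, let $f_v$ equal $y$ on the pairs it owns and $f_0$ elsewhere.

Each $f_v$, including $f_0$, is within $2/\rho$ of $y$. Hence $y\phi\ge1/2$, and either loss is at most $4/\rho^2\le1/16$.

A network has at most $2m$ non-terminal vertices, so $\|f_0\|_0^2\le4N(2m+1)\le6d$. For $v\ne0$ we have $\|f_v\|_v^2\le2d$. The sum of the squared norms is at most $4Vd$, so the norm term is at most $1/8$.

Each point is owned by exactly one view, so by (2) the agreement term is at most $4/64$. Therefore $\theta(s)$ fits $y$, and the minimum of the objective is at most $1/4$.

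*Every tuple with small penalty is close to a multiple of $y$.* Suppose that $\pi_\theta(f)\le1$, and fix a representation $(\tau,p)$ of $f_0$. Put $\omega=\sqrt{128d}/\rho$. Since the sample is balanced, at every point

$$|f_0-f_v|\le\sqrt{2d/\mu_v}\le\omega .$$

If $v$ owns the pair of $e$, then $f_v$ is constant on that pair. Hence $\varepsilon_e|r_{j,e}|\le\sqrt{2d/\mu_v}\le\omega$. If $e$ is open, (2) improves this to $|r_{j,e}|\le\omega$.

Summing along an open path from $o_j$ to $t_{y_j}$ gives $|p_{o_j}-\tau y_j|\le m\omega$. Thus, for all views and all points,

$$|f_v-\tau y|\le(m+2)\omega\le0.1 .\tag{3}$$

*Conclusion.* Each view $v\ne0$ has at least $d/2$ categories, and $V\ge3$. The norm term and (3) give

$$1\ge\frac{V-1}{64V}\,(|\tau|-0.1)_+^2\ge\frac{(|\tau|-0.1)_+^2}{96}.$$

So $|\tau|\le9.9$ and $|\phi|\le10$. This proves part 1.

The minimizer has loss and penalty at most $1/4$. By convexity, either loss is at least the empirical square loss of $\phi$. So $y\phi\ge1/2$ at some labeled point. By (3), $\tau\ge0.4$, and then $y\phi\ge0.3$ everywhere. $\square$

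### Proof of Theorem 2

Consider a constraint satisfaction problem on $s\in[M]^k$, where each constraint is a nonempty list of allowed tuples. For each tuple, form a path that checks each of its equalities $s_i=\sigma$ by two tests in series. Join the paths of one constraint in parallel, and join the constraints in series. In $G_j$, this chain runs from the source to $t_{y_j}$, where $y_j=(-1)^j$.

For each $i$ and each $\sigma<M$, also add a *guard*. This is a path from $t_+$ to $t_-$ with the two tests "$s_i\le\sigma$" and "$s_i\ge\sigma+1$".

Build the instance of Section 3.2, with target $y_j$ on block $j$. No key opens both edges of a guard. If the constraints are satisfiable, Theorem 1 therefore gives $\kappa^*\le10$.

**Lemma 1.** *If the constraints are unsatisfiable, every $\theta$ that fits $y$ satisfies $\kappa(\theta)^2\ge N/(72m)$.*

*Proof.* Let $\pi_\theta(f)\le1$ and $y\phi\ge1/2$. Let $(\tau,p)$ be the representation of $f_0$ of least norm. Unmarked norms and inner products refer to the uniform distribution on $\mathcal X$. The even and odd parts of a function refer to swapping the two points of each pair.

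For $v\ne0$, let $h_v$ be the odd part of $f_0$ on the pairs owned by $v$, extended by zero. Put $D_v=\|h_v\|$, so that

$$D_v^2=\frac1{mN}\sum_j\ \sum_{e\text{ owned by }v}\varepsilon_e^2r_{j,e}^2 .$$

Call an edge $e$ owned by $v$ *tight* if $\varepsilon_e|\tau|>\sqrt m\,D_v$. Tightness depends only on the test. A tight edge satisfies $\frac1N\sum_jr_{j,e}^2<\tau^2$.

*Step 1: tight edges separate the source and the two terminals.* The two edges of a guard satisfy $|r_{j,e}|+|r_{j,e'}|\ge2|\tau|$ for every $j$. By Minkowski's inequality, they cannot both be tight. So no tight path joins the terminals.

Suppose that the tests for both $s_i=\sigma$ and $s_i=\sigma'$ are tight, with $\sigma<\sigma'$. The test "$s_i\ge\sigma+1$" has amplitude at least that of "$s_i\ge\sigma'$", so it is tight too. This produces a tight guard, which is impossible. Hence, for each $i$, at most one value has both of its tests tight.

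A tight path from a source to a terminal would now choose an allowed tuple in every constraint, and these choices would be consistent. There is no such path, because the constraints are unsatisfiable.

*Step 2: one operator removes $\tau$.* Define potentials $\tilde p$ equal to $\pm\tau$ on the tight component of $t_\pm$, and $0$ elsewhere. Let $g$ be the function of view $0$ represented by $(\tau,\tilde p)$. All sources have potential $0$, so $g$ is odd. It vanishes on the pairs of tight edges.

Let $g_v$ be the restriction of $g$ to the pairs owned by $v$. On an edge that is not tight, $|g_v|\le2\varepsilon_e|\tau|\le2\sqrt mD_v$. Hence $\|g_v\|\le2\sqrt mD_v$. Define

$$\Gamma\psi=\sum_{v:D_v>0}\frac{\langle h_v,\psi\rangle}{D_v^2}\,g_v .$$

Different terms act on disjoint sets of points, so $\|\Gamma\|\le2\sqrt m$. Moreover $\Gamma f_0=g$.

For $w\ne0$, the function $f_w$ is even on the pairs it owns, so $\langle h_w,f_w\rangle=0$. Thus $\Gamma f_w$ vanishes on those pairs and belongs to view $w$. It follows that $f'_v=f_v-\Gamma f_v$ defines a valid tuple, with $f'_0$ represented by $(0,p-\tilde p)$.

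*Step 3: the penalty grows by a factor of at most $18m$.* We have $\|I-\Gamma\|^2\le9m$. Both samples are uniform, so every agreement term grows by a factor of at most $9m$. The smoothness term is zero.

For $w\ne0$, functions of view $w$ satisfy $\frac d2\|\psi\|^2\le\|\psi\|_w^2\le d\|\psi\|^2$. So $\|f'_w\|_w^2\le18m\|f_w\|_w^2$. Finally,

$$4|p-\tilde p|^2\le8|p|^2+16mN\tau^2\le4m\|f_0\|_0^2 .$$

*Step 4: the blocks decouple.* Since the new representation has $\tau=0$, restricting $f'$ to block $j$ gives a valid tuple. Let $\pi_j$ be its penalty. The quantities bounded in Step 3 are additive over blocks, so $\sum_j\pi_j\le18m$.

The range of $\Gamma$ consists of odd functions. Hence $\phi'=\frac1V\sum_vf_v'$ has the same even part as $\phi$, and the mean of $\phi'^2$ over each pair is at least $1/4$. In particular $\pi_j>0$.

For $x$ in block $j$, rescaling the restricted tuple shows that $K_\theta(x,x)\ge\phi'(x)^2/\pi_j$. By Jensen's inequality,

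$$\kappa(\theta)^2\ge\frac1N\sum_j\frac1{4\pi_j}\ge\frac N{72m}.\qquad\square$$

Choose $N=\lceil(144m^2)^{1/(2\epsilon)}\rceil$. Then $N/(72m)=d/(144m^2)\ge d^{1-2\epsilon}$. The reduction runs in polynomial time, with an exponent that depends only on $\epsilon$.

For part 1, start from 3-SAT, with $M=2$. For part 2, start from $k$-Clique in a graph on $[M]$, with one adjacency constraint for each pair of coordinates. Under ETH, this problem has no algorithm with running time $F(k)M^{o(k)}$ (Chen et al., 2006). Since $V=2k+1$, the claim follows. $\square$

### Proof of Theorem 3

Consider a concept class $\{h_s:s\in[M]^k\}$. Suppose that from an input $z$ we can efficiently build a network with $m$ edges that computes $h_s(z)$ under $s$. Put $N=\lceil(400mF(V))^{1/\epsilon}\rceil$. The learner then uses $l\le F(V)(2mN)^{1-\epsilon}\le N/200$ labels.

Fix a distribution on inputs and a target $h_s$. In an ideal experiment, draw $N$ independent inputs and build the instance from their networks. Give the learner $l$ uniform labeled points, and evaluate it at an independent uniform test point. Its error probability is at most $0.49$.

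To predict the label of a challenge input, first draw the indices of these $l+1$ points. Place the challenge in the block of the test point, and fill the other blocks with training examples. This simulates the ideal experiment exactly, unless a labeled point falls in the challenge block. That event has probability at most $l/N\le0.005$, and when it occurs we guess.

We obtain a predictor with error at most $0.495$ under every distribution. By (Schapire, 1990), such a weak learner yields a PAC learner with polynomial overhead.

For part 1, take $M=2$ and let $s$ be the binary description of the concept. Fix $z$. The configurations of the logarithmic-space evaluator, together with a time counter, form a branching program in $s$. It has polynomial size and can be built in polynomial time.

For part 2, fix a truth table $g$ and let $h_s(z)=g(z_{s_1},\dots,z_{s_k})$, for $z\in\{0,1\}^M$. A program reads $s_1,\dots,s_k$ in turn and remembers the bits $z_{s_i}$ seen so far. This gives $m\le2^{k+1}M$, and hence $S\le F_1(k)M^{O(1/\epsilon)}$ for some $F_1$. Run the resulting PAC learner for each of the $2^{2^k}$ truth tables, stopping each run at its time bound. Select among the outputs on fresh examples. $\square$

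### Proof of Proposition 2

An agreement term equals $2\sum_i\mathbf z_i^TL_c\mathbf z_i$. Here $\mathbf z_i=(f_v(x_i))_v$, and $L_c$ is the Laplacian of the weighted graph $c$ on the views.

By (Batson et al., 2009), this graph has a reweighted subgraph with at most $9V$ edges whose Laplacian $L'$ satisfies $L_c/4\preceq L'\preceq L_c$. Its weights are at most $V2^B$. Delete the edges of new weight below $2^{-B}/8$. They had weight at least $2^{-B}$ in $c$, so this subtracts at most $L_c/8$. Round the remaining weights down to powers of two. The result lies between $L_c/16$ and $L_c$.

Do this for both $c^L$ and $c^U$. Round the nonzero entries of $\lambda,\gamma,\alpha$ down to powers of two, and normalize $\alpha$ by moving its sum into $\gamma$. Then $\pi_\theta/16\le\pi_{\theta'}\le\pi_\theta$, which gives the two inclusions. The number of possible $\theta'$ is $(VB)^{O(V)}$.

For part 1, whether a candidate fits $y$ is decided by a convex quadratic program.

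For part 2, run one perceptron per candidate. One of them makes at most $64\Lambda^2$ mistakes. Weighted majority over $n$ experts, the best of which makes $E$ mistakes, makes $O(E+\log n)$ mistakes (Littlestone & Warmuth, 1994). Output its predictor at a uniformly random time. The expected error is at most this mistake bound divided by $l$. $\square$

### Proof of Theorem 4

*Part 1.* Let $A_s=\{(0,0)\}\cup\{(i,s_i):1\le i\le k\}$. The identifications made by these views form two paths, which are the level sets of $y_s$. The remaining views do the same for $y_{s+\mathbf 1}$. Take $c^L=0$ and consider two choices.

- (a) Let $\alpha$ be uniform on $A_s$, with $\gamma_v=N(k+1)$ and $c^U=0$.
- (b) Let $\gamma=0$. Put $c^U_{vw}=2N$ if $v,w$ are both in $A_s$ or both outside it, and $c^U_{vw}=0$ otherwise.

Take $f_v=2y_s$ for $v\in A_s$, and $f_v=0$ otherwise. Under either choice, this tuple has average $y_s$ and penalty $1$. So both parameters fit.

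Now let $\pi_\theta(f)\le1$. Under (a), the smoothness term bounds by $1/N$ the sum of the squared increments of each $f_v$ along either path of $y_s$.

Under (b), consider a path of the group that contains $v$. If its edge $xx'$ is an identification made by view $w$, then

$$(f_v(x)-f_v(x'))^2\le2(f_v-f_w)^2(x)+2(f_v-f_w)^2(x').$$

Each point lies on at most two edges. So the sum of the squared increments is at most $4\sum_w\sum_x(f_v-f_w)^2(x)$, where $w$ ranges over the group. The agreement term bounds this by $1/N$.

In both cases, by Cauchy–Schwarz, $f_v$ varies by at most $1$ on each of two complementary level sets. The map $b\mapsto b+1$ permutes the categories and swaps the level sets. So each level set meets at least half of the categories, and

$$\|f_v\|_v^2\ge\frac{d_v}2\,(\|f_v\|_\infty-1)_+^2 .$$

The norm term now gives $\frac1V\sum_v(\|f_v\|_\infty-1)_+^2\le4$. Hence $\|\phi\|_\infty\le3$.

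*Part 2.* Choose the $y_{s'}$ that disagrees with the fewest observed labels. Its noisy error is $\eta+(1-2\eta)$ times its true error. Hoeffding's inequality and a union bound over the $2^k$ candidates give the claim.

*Part 3.* Draw the positions of the $l$ labeled points and of one test point. Say that they are *separated* if they are at distance at least $k$ from each other and from $0$. Separation fails with probability at most $\binom{l+2}2\frac{2k}N\le k(l+2)^2/N$. If this exceeds $1/2$, there is nothing to prove.

Condition on separated positions. The last $k$ steps before each position have distinct indices $i(t)$, and these windows are disjoint. Once the bits outside the windows are fixed, the bits inside are in bijection with the $l+1$ vectors $a_t$ at the chosen positions. The bijection is computed from left to right. These vectors are therefore independent and uniform, and we can sample $\xi$ given any prescribed values for them.

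Given $l+1$ challenge pairs $(a,z)$, prescribe the vectors $a$ at the chosen positions and build the instance. Draw the bits $b$ uniformly. Give the learner the first $l$ points with labels $(-1)^{b+z}$. Accept if its prediction at the last point equals $(-1)^{b+z}$.

For uniform pairs, we accept with probability $1/2$. For LPN pairs, we accept with probability $1/2+(1-2\eta)\delta$, where $1/2-\delta$ is the learner's error given separation. So $\delta$ is negligible.

*Part 4.* Let $l=\lceil C\sqrt{Nk\log k}\,\rceil$, which is $o(N)$. Use a Poisson$(l/2)$ number of examples. This number exceeds $l$ with probability $o(1)$. Each position then receives a label independently, with probability $p\ge l/(4N)$.

Fix $i\ge1$. There are at least $N/(2k)$ steps with $i(t)=i$, and their endpoints are disjoint. Independently, with probability $p^2/2$, each of them has color $i$ and is labeled at both ends, say at $(t-1,b)$ and $(t,b')$.

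The product of these two labels and $(-1)^{b+b'}$ is a vote with mean $(1-2\eta)^2(-1)^{s_i}$. The expected number of votes is at least $(C^2/64)\log k$. For $C$ large in terms of $\eta$, Chernoff bounds show that the majority is wrong with probability at most $k^{-2}$. A union bound over $i$ finishes the proof.

*Part 5.* We use the averaging argument behind kernel lower bounds, see (Ben-David et al., 2002). The chosen kernel $K=K_\theta$ is independent of $s$. For independent uniform points $x=(t,b)$ and $x'=(t',b')$, put

$$Z_s=\mathbb E_{x,x'}\big[K(x,x')\,y_s(x)\,y_s(x')\big]\ge0 .$$

If $\theta$ fits $y_s$, Cauchy–Schwarz in its Hilbert space gives $Z_s\ge1/4$.

Suppose that $K(x,x)\le\Lambda^2$ everywhere. This event does not depend on $s$. The average of $y_s(x)y_s(x')$ over $s$ vanishes unless $a_t=a_{t'}$. Hence $\mathbb E_sZ_s\le\Lambda^2\,\mathbb P(a_t=a_{t'}\mid\xi)$.

For fixed positions, $\mathbb P(a_t=a_{t'})=2^{-\min(|t-t'|,k)}$. Its average over $t,t'$ is at most $3/N+2^{-k}$. Markov's inequality gives the result. $\square$
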